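\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{\bf A Sharp Trade-off between Initial Overlap and Iterations in Profile-Pseudo Likelihood Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The profile-pseudo likelihood method of Wang et al.\ (2023) fits a stochastic block model by refining an initial labeling. Its strong consistency is known when the initial labels have a fixed overlap with the truth and the signal-to-noise ratio $S$ exceeds a large multiple of $\log n$. We determine how much overlap the method needs for two balanced communities. In sparse networks anywhere above the information-theoretic threshold, the critical overlap for exact recovery in $s$ outer iterations is of order $\sqrt{\log n}/S^s$, for every fixed $s$. Above this level the method succeeds, with its edge probabilities fitted by EM and all edges reused at every step. Below it the method fails, as does every rule that looks equally far into the network. We also show that one iteration reaches the threshold in both sparse and dense networks once the overlap is of larger order than $S^{-1/2}$.
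\end{abstract}

\section{Introduction}

Community detection asks for a partition of the $n$ nodes of a network into groups with similar patterns of connection. Procedures for this task are usually compared under the stochastic block model (SBM). A procedure is strongly consistent, or achieves exact recovery, if it labels every node correctly with probability tending to one. For an undirected SBM with two equal communities, this is possible when an explicit divergence $I$ exceeds $(1+\epsilon)\log n$ and impossible when $I\le(1-\epsilon)\log n$ (Abbe et al., 2016; Mossel et al., 2016). The divergence has the same order as the signal-to-noise ratio $S$; both are defined in Section 2.

Likelihood methods that scale to large networks improve an initial labeling by cheap updates. Amini et al.\ (2013) introduced a pseudo likelihood algorithm of this kind and proved weak consistency. Wang et al.\ (2023) proposed the profile-pseudo likelihood (PPL) algorithm, whose objective never decreases, and proved that one outer iteration is strongly consistent. Their initial labels are correct on a fixed fraction $\gamma\ne1/2$ of each community, and we call $\theta=|2\gamma-1|$ the overlap. Their result leaves two questions open. First, it needs $\theta^2S\ge C\log n$ with a large constant $C$, so it does not say whether PPL reaches the threshold. Second, it does not say what further iterations gain. This is hard to analyze because every iteration reuses the same edges.

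In this article we answer both questions. One iteration reaches the threshold as soon as $\theta^2S\to\infty$. Our main theorem shows that, in networks of degree $n^{o(1)}$, the overlap needed for exact recovery in $s$ iterations is
\[
\theta\asymp \sqrt{\log n}\,/\,S^{s}.
\]
Each iteration therefore divides the required overlap by a factor of order $S$. The lower bound also applies to $2s$ rounds of belief propagation with known parameters. Up to a constant factor, PPL needs no more initial information than that ideal procedure.

The threshold itself is attained by many algorithms, and our subject is the initial information that a refinement needs to reach it. Gao et al.\ (2017), Zhou and Amini (2020) and Zhou (2026) refine labels whose error rate already tends to zero. The iterations analyzed by Zhang and Zhou (2020), Wang et al.\ (2021) and Liu et al.\ (2026) need an error rate below a small constant. These papers treat more general block models and allow data-dependent initial labels. Here the initial error rate may tend to $1/2$ as fast as any fixed power of $1/S$. Feldman et al.\ (2015) and Yin et al.\ (2020) analyze other iterations from random starts, but split the edges among the steps. Mossel and Xu (2016) study belief propagation with noisy labels and known parameters.

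The closest work in technique is Kanoria and Montanari (2011). They showed that majority dynamics on a $k$-regular tree multiplies a small bias by a factor of order $\sqrt k$ per step; see Goel and Sah (2026) for random graphs of polynomial degree. We borrow their device of treating the trajectory of a parent as an external input to its children. Our setting adds hidden communities, soft updates and data-dependent parameters, and the conclusion must hold at every node. In place of their local limit theorem we use Poisson sprinkling and a change of measure.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary materials.

\section{Profile-Pseudo Likelihood}

We work in the setting of Theorems 2 and 3 of Wang et al.\ (2023). The true labels $c\in\{\pm1\}^n$ satisfy $\sum_ic_i=0$. The entry $A_{ij}$ of the adjacency matrix is Bernoulli with mean $p$ if $c_i=c_j$ and mean $q$ otherwise. In the directed model all entries are independent. In the undirected model $A$ is symmetric and the entries with $i\le j$ are independent. Put
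\[
d=\frac{n(p+q)}2,\quad r=\frac{p-q}{p+q},\quad S=r^2d,\quad
I=-n\log\Big\{\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big\}.
\]
Then $\E A=(d/n)(\one\one^\top+rcc^\top)$. If $p=2a/n$ and $q=2b/n$, then $S=(a-b)^2/(a+b)$. We write $\bar x$ for the mean of a vector $x$.

As in those theorems, the working model has equal mixing proportions and two edge probabilities: $\widehat P_{zz'}=\hat p$ if $z=z'$ and $\widehat P_{zz'}=\hat q$ otherwise. With column labels $e\in\{\pm1\}^n$ and latent row labels, the pseudo likelihood is
\[
\prod_{i=1}^n\sum_{z=\pm1}\frac12\prod_{j=1}^n\widehat P_{ze_j}^{A_{ij}}(1-\widehat P_{ze_j})^{1-A_{ij}}.
\]
For distinct $\hat p,\hat q\in(0,1)$ let
\[
\beta=\frac12\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\qquad
\lambda=\frac1{2\beta}\log\frac{1-\hat q}{1-\hat p}.
\]
The number $\lambda$ lies between $\hat p$ and $\hat q$. An outer iteration computes the posterior means $u_i$ of the row labels and then the new column labels:
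\begin{equation}\label{update}
u_i=\tanh\Big\{\beta\sum_j(A_{ij}-\lambda)e_j\Big\},\qquad
e_j^{\rm new}=\sgn\Big\{\beta\sum_i(A_{ij}-\lambda)u_i\Big\},
\end{equation}
with $\sgn(0)=1$. Exchanging $\hat p$ and $\hat q$ leaves $e^{\rm new}$ unchanged, so we may take $\beta>0$. Before each outer update, an inner EM loop alternates the formula for $u$ with the M-step
\begin{equation}\label{mstep}
\hat p=\frac{\sum_{i,j}A_{ij}(1+u_ie_j)}{\sum_{i,j}(1+u_ie_j)},\qquad
\hat q=\frac{\sum_{i,j}A_{ij}(1-u_ie_j)}{\sum_{i,j}(1-u_ie_j)}.
\end{equation}

A \emph{run} is a sequence $e^{(0)},e^{(1)},\ldots$ generated by \eqref{update}, where the pair $\hat p\ne\hat q$ may depend in any way on $A$ and on the iteration. A run is \emph{fitted} if each pair is given by \eqref{mstep} for the current $e$ and some $u\in[-1,1]^n$. This covers the inner loop with any starting point and any stopping rule.

We use only one property of fitted runs. Let $\hat d=n^{-1}\sum_{i,j}A_{ij}$. By \eqref{mstep},
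\[
n\hat p-\hat d=\frac{u^\top(Ae-\hat d\bar e\one)}{n(1+\bar u\bar e)},
\]
and the same holds for $\hat q$ with $-u$ in place of $u$. Hence
\begin{equation}\label{fitted}
(1-|\bar e|)\,|n\lambda-\hat d|\le n^{-1}\|Ae-\hat d\bar e\one\|_1.
\end{equation}

\section{Consistency Results}

Let $\mathcal E^\gamma$ be the set of labelings that agree with $c$ on exactly $\gamma n/2$ nodes of each community, and let $\theta=|2\gamma-1|$. The initial labeling $e^{(0)}\in\mathcal E^\gamma$ is arbitrary but does not depend on $A$. The parameters $p,q,\gamma$ may vary with $n$. For a fixed $\epsilon\in(0,1)$ we assume:
\begin{itemize}
\item[(A)] $p,q\le1-\epsilon$ and $I\ge(1+\epsilon)\log n$.
\end{itemize}
Under (A) we have $S\asymp I$, so $d\ge S\gtrsim\log n$. Both theorems below hold in the directed and in the undirected model. We begin with one iteration.

\begin{theorem}\label{one}
Assume (A) and $\theta^2S\to\infty$, and fix $\delta>1$ and $M>0$. With probability tending to one, $e^{(1)}=\pm c$ simultaneously for all $(\hat p,\hat q)$ such that
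\[
\max(\hat p/\hat q,\hat q/\hat p)\ge\delta\quad\text{and}\quad\max(\hat p,\hat q)\le Md/n.
\]
The second restriction can be dropped if $\theta^2S\ge C\log n$ for a sufficiently large $C=C(\delta)$.
\end{theorem}

The proof is in Section A1. For comparison, the directed bound of Wang et al.\ (2023) tends to one only if $\theta^2S>16\log n$. Their undirected theorem has a further condition which, in their parametrization, forces $\theta>2/3$ and $b/a<1/5$. Theorem \ref{one} removes that condition, and for undirected networks no estimator can improve the constant in (A).

Our main result identifies the critical overlap for any fixed number of iterations.

\begin{theorem}\label{main}
Fix $s\ge1$. Assume (A), $d=n^{o(1)}$ and $0<r\le1-\epsilon$. There are constants $0<C_0<C_1$, depending only on $s$ and $\epsilon$, such that the following hold with probability tending to one.
\begin{enumerate}
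\item[(i)] If $\theta S^s\ge C_1\sqrt{\log n}$, then $e^{(s)}=\pm c$ for every fitted run.
\item[(ii)] If $\theta S^s\le C_0\sqrt{\log n}$, then for every run, fitted or not, $e^{(s)}$ differs from both $c$ and $-c$ at $n^{9/10}$ or more nodes.
\end{enumerate}
The conclusion of (ii) also holds for any given rule, possibly depending on $p,q,\gamma$, that labels each node from the isomorphism type of its neighborhood of radius $2s$, marked with the initial labels.
\end{theorem}

The proof occupies Sections A2--A4. In the directed model, neighborhoods are taken in the bipartite graph of rows and columns.

For example, let $p=a_0\log n/n$ and $q=b_0\log n/n$ with $b_0>0$ and $\sqrt{a_0}-\sqrt{b_0}>\sqrt2$. The critical overlaps for one, two and three iterations are of order $(\log n)^{-1/2}$, $(\log n)^{-3/2}$ and $(\log n)^{-5/2}$. If $\theta\asymp(\log n)^{-\alpha}$, where $\alpha>0$ and $\alpha+1/2$ is not an integer, then a fitted run first reaches the truth exactly at iteration $\lceil\alpha+1/2\rceil$, with probability tending to one.

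\section{Discussion}

An outer iteration of PPL multiplies a small overlap by a factor of order $S$. This is the best rate available to a local rule, and neither the reuse of edges nor the estimation of parameters reduces its order.

Like the theorems of Wang et al.\ (2023) that they strengthen, our results concern two balanced communities, the two-parameter working model, and initial labels independent of the network. The proof of Theorem \ref{main} uses monotonicity of the updates, so more communities would need a new argument. The constant $C_1$ comes from a compactness argument and is not explicit. In particular, we do not treat a growing number of iterations, which a purely random start would need in sparse networks.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abbe, E., Bandeira, A. S., and Hall, G. (2016). Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62.
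\item Amini, A. A., Chen, A., Bickel, P. J., and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Ann. Statist.} 41.
\item Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete} 47.
\item Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10.
\item Feldman, V., Perkins, W., and Vempala, S. (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. arXiv:1407.2774.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.
\item Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\item Goel, G. and Sah, A. (2026). Majority dynamics on sparse random graphs. arXiv:2609.14957.
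\item Kanoria, Y. and Montanari, A. (2011). Majority dynamics on trees and the dynamic cavity method. \emph{Ann. Appl. Probab.} 21.
\item Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.
\item Liu, B., Wang, J., and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\item Mossel, E., Neeman, J., and Sly, A. (2016). Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.} 21.
\item Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. arXiv:1508.02344.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316.
\item Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16.
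\item Wang, J., Zhang, J., Liu, B., Zhu, J., and Guo, J. (2023). Fast network community detection with profile-pseudo likelihood methods. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2011.00647.
\item Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. (2021). Optimal non-convex exact recovery in stochastic block model via projected power method. arXiv:2106.05644.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\item Yin, M., Wang, Y. X. R., and Sarkar, P. (2020). A theoretical case study of structured variational inference for community detection. arXiv:1907.12203.
\item Zhang, A. Y. and Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. \emph{Ann. Statist.} 48.
\item Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
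\item Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. \emph{J. Mach. Learn. Res.} 21.
\end{list}}

\newpage
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Replacing $c$ by $-c$ if necessary, we assume $\gamma\ge1/2$. The constant $C$ does not depend on $n$ and may change from line to line.

\subsection{Proof of Theorem \ref{one}}

Let $\varsigma=\sgn(r)$. We first record a standard margin bound (compare Abbe et al., 2016).

\begin{lemma}\label{margin}
Under (A) there is $\eta=\eta(\epsilon)>0$ such that, with probability tending to one, $\varsigma c_j(A^\top c)_j\ge\eta|r|d$ for all $j$.
\end{lemma}

\begin{proof}
By symmetry let $p>q$. The variable $D=c_j(A^\top c)_j$ is a difference of independent ${\rm Bin}(n/2,p)$ and ${\rm Bin}(n/2,q)$ variables. For $z>0$,
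\[
\PP(D\le\eta rd)\le\exp(z\eta rd)\,\E\exp(-zD).
\]
Fix a small $\nu>0$. If $q\ge\nu p$, take $z=\frac12\log\frac{p(1-q)}{q(1-p)}\le C_\nu r$. The bound is then at most $\exp(-I+C_\nu\eta S)$. If $q<\nu p$, take $z=\frac12\log(1/\nu)$. The bound is then at most $\exp\{-(np/2)(1-2\sqrt\nu-z\eta)\}$. Here $np/2\ge(1+\epsilon/2)\log n$ for large $n$, because $I\le(1+o(1))np/2$ when $p\to0$. Choosing $\nu$ and then $\eta$ small makes both bounds $o(1/n)$.
\end{proof}

Put $h=Ae^{(0)}$ and $H=\theta|r|d$. Since $e^{(0)}$ is balanced, $u_i=\tanh(\beta h_i)$. We remove the dependence on $\beta$ by writing
\[
u_i=\sum_{k=1}^nw_k\phi_k(h_i),\quad \phi_k(x)=\sgn(x)1(|x|\ge k),\quad w_k=\tanh(\beta k)-\tanh(\beta(k-1)).
\]
The law of $\varsigma c_ih_i$ does not depend on $i$. It has mean $H$ and variance at most $d=o(H^2)$. Thus $\E\phi_k(h_i)=g_kc_i$ with $|g_k|\le1$. Let $\xi_i=\phi_k(h_i)-g_kc_i$. By Chebyshev's inequality, $\varsigma g_k\to1$ and $\E\xi_i^2\to0$ uniformly in $k\le H/2$.

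Conditioning on $A_{ij}=1$ amounts to changing $h_i$ by at most one. Also $\max_x\PP(h_i=x)\le C/\sqrt d$, because $h_i$ has an independent binomial summand with variance of order $d$. So this conditioning changes the first two moments of $\xi_i$ by $O(d^{-1/2})$. Both families $Y_i=A_{ij}\xi_i$ and $Y_i=(d/n)\xi_i$ therefore satisfy
\[
|Y_i|\le2,\qquad\sum_i|\E Y_i|\le C\sqrt d,\qquad\sum_i\E Y_i^2\le vd,
\]
where $v\le8$ for all $k$, and $v=o(1)$ uniformly in $k\le H/2$.

Each independent entry of $A$ affects at most two of the $Y_i$. For such families the generalized H\"older inequality of Finner (1992) gives $\E\prod_iF_i(Y_i)\le\prod_i\{\E F_i(Y_i)^2\}^{1/2}$ for $F_i\ge0$. Hence
\[
\log\E\exp\Big\{z\sum_i(Y_i-\E Y_i)\Big\}\le vdz^2\exp(8|z|).
\]
Take $|z|=\Gamma\sqrt{\log n/d}$, where $\Gamma=1$ for $k>H/2$ and $\Gamma\to\infty$ slowly enough for $k\le H/2$. The right side is then $O(\log n)$. So with probability at least $1-2n^{-3}$,
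\[
\Big|\sum_iY_i\Big|\le C\sqrt d+C\sqrt{d\log n}/\Gamma .
\]
Note that $\sqrt{d\log n}=O(|r|d)$. By a union bound, with probability tending to one, for all $j$, $k$ and $0\le\lambda\le Md/n$,
\[
\sum_i(A_{ij}-\lambda)\phi_k(h_i)=g_k(A^\top c)_j+
\begin{cases}o(|r|d),&k\le H/2,\\ O(|r|d),&k>H/2.\end{cases}
\]
Bernstein's inequality gives $\max_j|(A^\top c)_j|=O(|r|d)$ with probability tending to one. The weights $w_k$ are nonnegative and sum to at most one. Those with $k\le H/2$ sum to $1-o(1)$, uniformly in $\beta\ge\frac12\log\delta$. Lemma \ref{margin} now yields $c_j\sum_i(A_{ij}-\lambda)u_i\ge\eta|r|d/2$ for every $j$, so $e^{(1)}=c$.

If $\theta^2S\ge C\log n$, Bernstein's inequality gives $\min_i\varsigma c_ih_i\ge H/2$ with probability tending to one. Since $H\ge\theta^2S$, we get $|\sum_iu_i|\le2n\exp(-\beta H)\le1$. The choice of $\lambda\in[0,1]$ then changes each score by at most one, which proves the last assertion. \qed

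\subsection{Reduction to a Tree}

From now on the assumptions of Theorem \ref{main} are in force, and $t\le2s$. Define
\[
\mu=\sqrt S,\qquad\theta_t=\theta\mu^t,\qquad H_t=\sqrt d\,\min\{\mu,\max(1,\theta_t)\}.
\]
The scales $H_t$ are nondecreasing in $t$ and lie between $\sqrt d$ and $d$.

Let $G$ be the network, with label $c_v$ and \emph{mark} $e_v=e_v^{(0)}$ at vertex $v$. In the directed model, let $G$ instead be the bipartite graph joining row $i$ to column $j$ when $A_{ij}=1$, and give both copies of a node its label and mark. Counts and averages are then taken over rows at odd times and over columns at even times; nothing else changes.

\paragraph{The recursion.}
Given parameters $\omega=(\alpha_t,\kappa_t)_t$ with $\alpha_t>0$ and $\kappa_t\in\mathbb R$, define on any marked graph
\begin{equation}\label{rec}
x_v^0=e_v,\qquad U_v^t=\frac1{H_t}\Big(\sum_{w\sim v}x_w^{t-1}-\kappa_t\Big),\qquad x_v^t=f_t(U_v^t).
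\end{equation}
Here $f_t=\sgn$ for even $t$, and $f_t(z)=\tanh(\alpha_tz)/\tanh\alpha_t$ for odd $t$. These functions are nondecreasing, are equicontinuous away from zero, and satisfy
\[
\min(1,|z|)\le|f_t(z)|\le\max(1,|z|).
\]
A run that uses $(\beta_k,\lambda_k)$ in iteration $k$ has $e^{(k)}=x^{2k}$ for the choice
\begin{equation}\label{run}
\alpha_{2k-1}=\beta_kH_{2k-1},\qquad\kappa_t=n\lambda_k\bar x^{t-1}\quad(t=2k-1,2k).
\end{equation}

On a rooted tree, let $X^t[y]=f_t(U^t[y])$ be the state of the root at time $t$ when the constant $y$ is added to the root's sum at every step. Write $X^t=X^t[0]$ and $U^t=U^t[0]$. Suppose that a tree with root $w$ is joined to the rest of a graph only by an edge $wv$. The states of $v$ then act as inputs to this tree. The state $x_w^t$ is nondecreasing in these inputs. Since a tree is bipartite, it depends only on the inputs $x_v^{t-1},x_v^{t-3},\ldots$, which equal $\pm1$ when $t$ is odd. Consequently,
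\begin{equation}\label{sand}
X_w^t[-K]\le x_w^t\le X_w^t[K]\quad\text{if }\max_{j<t}|x_v^j|\le K,\text{ or if $t$ is odd and }K=1.
\end{equation}

\paragraph{The random tree.}
Let $\PP$ be the law of the following tree. The root $o$ has a uniform label $c_o$. Each vertex has a Poisson$(d)$ number of children, and each child keeps its parent's label with probability $(1+r)/2$. Each mark independently equals the label of its vertex with probability $(1+\theta)/2$. Write $\PP_\sigma$ for the law given $c_o=\sigma$. Under $\PP_\sigma$, the subtrees at the children of $o$ form a Poisson process with intensity $d\cdot\pi_\sigma$, where $\pi_\sigma$ has density $1+\sigma rc_o$ with respect to $\PP$.

Let $\mathcal C$ be the class of all sets of trees of the form $\{c_o=\sigma,\ X^t[y]\in J\}$, where $y\in\{0,\pm1\}$, $J$ is an interval and $\omega$ is arbitrary. Let $B_v$ be the ball of radius $2s$ about $v$ in $G$, and $B_{w\setminus v}$ the ball of radius $2s$ about $w$ in $G-v$. A ball that is not a tree belongs to no set in $\mathcal C$. The next lemma is uniform in $\omega$, which is what allows data-dependent parameters.

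\begin{lemma}\label{good}
There is $C=C(s,\epsilon)$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $\|A-\E A\|\le C\sqrt d$, all degrees are at most $Cd$, and every ball of radius $2s+1$ contains at most one cycle.
\item[(ii)] $\big|n^{-1}\#\{v:B_v\in\B\}-\PP(\B)\big|\le n^{-1/10}$ for all $\B\in\mathcal C$.
\item[(iii)] For all $v$ and all $\B\in\mathcal C$,
\[
\big|\#\{w\sim v,\ w\ne v:B_{w\setminus v}\in\B\}-d\,\pi_{c_v}(\B)\big|\le C+\frac{C\sqrt{d\log n}}{1-\log\PP(\B)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Theorem 5.2 of Lei and Rinaldo (2015) gives the norm bound for any graph with independent edges of probability $O(d/n)$, provided $d\gtrsim\log n$. Loops add at most one. The degree bound is Chernoff's. Two cycles in a ball produce a subgraph with $k\le C$ vertices and $k+1$ edges, and the expected number of these is $O(d^{C+1}/n)$.

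\smallskip
(ii) We first show that $\mathcal C$ picks out at most $(2N)^C$ subfamilies from any family of trees with $N$ vertices in total. Fix $y$ and all states at an even time $t-1$. The sums $k_v$ used at time $t$, including the input $y$, are then fixed integers in $[-N,N]$, and
\[
x_v^t=\frac{z_1^{k_v}-z_2}{z_3(z_1^{k_v}+z_2)},\qquad z_1=\exp\frac{2\alpha_t}{H_t},\quad z_2=z_1^{\kappa_t},\quad z_3=\tanh\alpha_t.
\]
After clearing positive denominators, the states at time $t+1$ are the signs of $N$ polynomials of degree $O(N^2)$ in $(z_1,z_2,z_3,\kappa_{t+1})$. Any $N$ polynomials of degree at most $D$ in four variables have $O((ND)^4)$ sign vectors (Warren, 1968; Pollack and Roy, 1993). Multiplying over $s$ iterations bounds the number of trajectories at even times by $(2N)^C$. At an odd time, $X^t[y]\in J$ says that the integer $k_o$ lies in an interval, which adds a factor $O(N^2)$. This proves the count.

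Now sample $N_0=\lceil n^{1/4}\rceil$ independent uniform vertices and explore their balls. The four types $(c_v,e_v)$ occur in $G$ in exactly their proportions under $\PP$. While at most $k$ vertices have been found, the binomial numbers of new neighbors of a vertex are within $O(kd/n)$ in total variation of the Poisson numbers in the tree. An edge to a vertex already found also has probability $O(kd/n)$. With $k=N_0(Cd)^{2s+1}$, the total error $O(k^2d/n)$ tends to zero. So the balls can be coupled to equal $N_0$ independent trees with probability tending to one. For one sampled vertex, the same argument gives a coupling error $n^{-1+o(1)}$.

By the inequality of Vapnik and Chervonenkis (1971), $N_0$ independent samples estimate all probabilities in a class to within $z$, except with probability $8\Pi\exp(-N_0z^2/32)$. Here $\Pi$ is the largest number of subsets that the class picks out from $N_0$ points. We may discard trees with more than $2n$ vertices in the first $2s$ generations, which have probability $n^{-1+o(1)}$, and then $\Pi\le n^C$. Apply the inequality with $z=n^{-1/10}/3$, once to the sampled balls given $G$ and once to the independent trees. Together with the coupling, this gives (ii).

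\smallskip
(iii) Deleting $v$ changes $n^{o(1)}$ balls. So (i) and (ii) imply that every $G-v$ satisfies (ii) with error $2n^{-1/10}$. Fix $v$ and condition on a graph $G-v$ with this property. There are at most $n^C$ sets $\{w:B_{w\setminus v}\in\B\}$. Consider one, of size $\varpi n$. The number $Y$ of neighbors of $v$ in it is binomial, with
\[
\E Y\le2d\varpi,\qquad \E Y=d\,\pi_{c_v}(\B)+o(1).
\]
If $\varpi\le4n^{-1/10}$, then $\E Y\le n^{-1/11}$ and $\PP(Y\ge k)\le n^{-k/11}$ for every $k$. Otherwise $\PP(\B)\ge\varpi/2$, and we use
\[
\log\E\exp\{z(Y-\E Y)\}\le d\varpi z^2\exp|z|.
\]
Choose $|z|\asymp(1-\log\varpi)\sqrt{\log n/d}$ with $|z|\le(1-\log\varpi)/2$. The right side is then $O(\log n)$. So $|Y-\E Y|\le C\log n/|z|$, except with probability at most any prescribed power of $1/n$. In both cases a union bound over the sets and over $v$ finishes the proof.
\end{proof}

\subsection{Growth of the Overlap on the Tree}

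Let $\F_t$ be generated by the first $t$ generations of the tree and their marks, including the root's mark but no labels. Put $L_t=\E(c_o\mid\F_t)$, with $\F_{-1}$ trivial and $L_{-1}=0$. The law of $L_t$ is symmetric, and $X^t[y]$ is $\F_t$-measurable.

Let $\QQ$ be the law under which the root's mark is uniform and the subtrees at its children independently form a Poisson process with intensity $d\cdot\PP$. Below, $w$ ranges over these children, and a subscript $w$ means evaluation on the subtree at $w$. For $t\ge1$, the density of $\PP_\sigma$ with respect to $\QQ$ on $\F_t$ is
\begin{equation}\label{lr}
\Lambda_\sigma=(1+\sigma\theta e_o)\prod_w(1+\sigma rL_{t-1,w}).
\end{equation}
The following information bound is of the familiar Kesten--Stigum type (see Evans et al., 2000).

\begin{lemma}\label{info}
We have $\|L_t\|_4\le C\theta_t$. If $\theta\le1/2$, the Kullback--Leibler divergence between $\PP_+$ and $\PP_-$ on $\F_t$ is at most $C\theta_t^2$. Here $C=C(s,\epsilon)$.
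\end{lemma}

\begin{proof}
We may assume $\theta\le1/2$. The case $t=0$ follows from $L_0=\theta e_o$. For $t\ge1$, \eqref{lr} gives $L_t=\tanh R$, where
\begin{equation}\label{R}
R=\tfrac12\log(\Lambda_+/\Lambda_-)=\atanh(\theta e_o)+\sum_w\atanh(rL_{t-1,w}).
\end{equation}
Since $r\le1-\epsilon$, we have $|\atanh(rL_{t-1})|\le Cr|L_{t-1}|$. Under $\PP_\sigma$ the sum is compound Poisson. By symmetry and induction, its mean is $\sigma d\,\E\{rL_{t-1}\atanh(rL_{t-1})\}=O(\theta_t^2)$. Its variance is $O(\theta_t^2)$ and its fourth cumulant is $O(\theta_t^4/d)$. Thus $\|L_t\|_4\le\min\{1,C(\theta_t+\theta_t^2)\}$, and the divergence is $2\E_+R=O(\theta_t^2)$.
\end{proof}

We now show that the recursion attains this bound up to constants, provided that it is correctly centered. Let $m_t=\E(c_oX^t)$. Let $\check X^t$ and $\check U^t$ be the negatives of the values of $X^t$ and $U^t$ on the tree with all marks reversed. Then $(\check X^t,c_o)$ has the law of $(-X^t,-c_o)$.

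\begin{prop}\label{tree}
Let $\theta>0$, and let $\omega=\omega_n$ be deterministic parameters with
\begin{equation}\label{center}
\kappa_j-d\,\E X^{j-1}=o(H_j),\qquad1\le j\le t.
\end{equation}
Along a subsequence, the following hold for some constants $C$ and $\nu\in(0,1/2]$.
\begin{enumerate}
\item[(a)] $\PP(|X^t[y]|>z)\le C\exp\{-\min(z^2,z\sqrt d)/C\}$ for $|y|\le1$ and $z>0$.
\item[(b)] $\E(X^t[K]-X^t[-K])\le CK/\sqrt d$ for $1\le K\le\sqrt d$.
\item[(c)] $\PP_\sigma(\min_{j\le t}\sigma X^j\ge\nu)\ge\nu$ for $\sigma=\pm1$.
\item[(d)] $m_t\asymp\min(1,\theta_t)$. If $\theta_t\to\infty$, then $\|X^t-m_tc_o\|_2\to0$.
\item[(e)] $\|X^t-\check X^t\|_2\to0$. In particular, $\E X^t\to0$.
\end{enumerate}
\end{prop}

We first note a consequence of (a). By \eqref{center}, $|\kappa_j|\le2d$ for odd $j\le t$. So on the event of Lemma \ref{good}, all states on $G$ up to time $t$ are $O(\sqrt d)$. Integrate Lemma \ref{good}(ii) over levels up to $C\sqrt d$, and use (a) beyond that level. This gives
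\begin{equation}\label{means}
\bar x^t=\E X^t+O(n^{-1/11}),\qquad n^{-1}c^\top x^t=m_t+O(n^{-1/11}).
\end{equation}
Balls that are not trees are absorbed in the error, by the case $J=\mathbb R$ of Lemma \ref{good}(ii).

\begin{proof}
Pass to a subsequence on which every $\theta_j$ and $\alpha_j$ converges in $[0,\infty]$. We take further subsequences without comment. All claims are immediate for $t=0$. Let $t\ge1$ and assume them at all earlier times.

\medskip\noindent\emph{Step 1: proof of (a).}
Let $\Sigma[K]=\sum_wX_w^{t-1}[K]-\kappa_t$. By (b) at time $t-1$ and \eqref{center}, for $1\le K\le\sqrt d$,
\[
\E_\sigma\Sigma[\pm K]=\sigma rd\,m_{t-1}+O(K\sqrt d)+o(H_t).
\]
By (d), $rd\,m_{t-1}\asymp\sqrt d\min(\mu,\theta_t)\le H_t$. By \eqref{sand},
\[
\Sigma[-K]\le H_tU^t[y]-y\le\Sigma[K]
\]
holds with $K=1$ if $t$ is even, and holds on the event $\max_{j<t}|X^j[y]|\le K$ if $t$ is odd.

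For even $t$, (a) is trivial. For odd $t$ the summands of $\Sigma[\pm K]$ are $\pm1$. By Bernstein's inequality, $\Sigma[\pm K]$ is within $K\sqrt d$ of its mean except with probability $2\exp(-K^2/3)$. Together with (a) at earlier times, this gives $\PP(|U^t[y]|>CK)\le C\exp(-K^2/C)$. Levels above $C\sqrt d$ are covered by $|U^t[y]|\le(\deg o+3d)/\sqrt d$ and the Poisson tail. This proves (a).

For either parity, the bounding sums have variance $O(d)$ under $\PP_\sigma$. Hence we also obtain
\begin{equation}\label{field}
H_tU^t=rd\,m_{t-1}c_o+O_P(\sqrt d)+o(H_t).
\end{equation}

\medskip\noindent\emph{Step 2: proof of (b).}
We dominate the input $K$ by a few extra children, which barely change the law of the tree. Let
\[
\mathcal G=\Big\{\min_{j<t}X^j[-d^{1/4}]\ge\nu/2\Big\}.
\]
By (b) and (c) at earlier times and Markov's inequality, $\PP(\mathcal G)\ge\nu/3$. So $\pi_\sigma(\mathcal G)\ge\epsilon\nu/3$.

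Under $\PP_\sigma$, attach to the root an independent number $N\sim{\rm Poisson}(4K/\nu)$ of extra subtrees with law $\pi_\sigma(\cdot\mid\mathcal G)$. Denote the new root states by $\widetilde X^j$. The subtrees still form a Poisson process. Its density with respect to the old process has second moment
\[
\exp\Big\{\frac{(4K/\nu)^2}{d\,\pi_\sigma(\mathcal G)}\Big\}=1+O(K^2/d).
\]
By the Cauchy--Schwarz inequality and (a), $\E_\sigma(\widetilde X^t-X^t)=O(K/\sqrt d)$.

Suppose that $\min_{j<t}X^j\ge-d^{1/4}$. Then $\widetilde X^j\ge X^j[N\nu/2]\ge X^j$ for all $j\le t$, by induction on $j$. Indeed, the old children receive inputs at least as large as in the recursion with input $N\nu/2$. Each new child receives inputs of at least $-d^{1/4}$, and so contributes at least $\nu/2$.

The supposition fails with probability at most $C\exp(-\sqrt d/C)$. This event is negligible, because $X^t$, $\widetilde X^t$ and $X^t[K]$ have $L^2$ norm $O(\sqrt d)$. Also $N\nu/2\ge K$ with probability at least $1/2$, independently of the old tree. It follows that $\E_\sigma(X^t[K]-X^t)=O(K/\sqrt d)$. The same argument with negative children bounds $\E_\sigma(X^t-X^t[-K])$.

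\medskip\noindent\emph{Step 3: proof of (c)--(e) when $\theta_t\to\infty$.}
Here $H_t/\sqrt d\to\infty$ and $\rho_n=rd\,m_{t-1}/H_t\asymp1$. By \eqref{field} and equicontinuity, $X^t-f_t(\rho_n)c_o\to0$ in probability. By (a) the convergence holds in $L^2$. Since $f_t(\rho_n)\asymp1$, this gives (c) and (d). By symmetry $\check X^t-m_tc_o\to0$ in $L^2$ as well, which gives (e).

\medskip\noindent\emph{Step 4: proof of (c) and (d) when $\theta_t$ is bounded.}
Now $H_t\asymp\sqrt d$ and $\theta\to0$. Put $\ell=\|L_{t-1}\|_2$ and $\zeta=\mu\ell$. We have $m_{t-1}=\E(L_{t-1}X^{t-1})\le C\ell$. So (d) and Lemma \ref{info} give
\[
\ell\asymp\|L_{t-1}\|_4\asymp m_{t-1}\asymp\theta_{t-1},\qquad\|L_{t-2}\|_4=o(\ell),\qquad\zeta\asymp\theta_t,\qquad\theta=o(\zeta).
\]
The Poisson formula $\E_\QQ\prod_wg_w=\exp\{d\,\E(g-1)\}$ and the symmetry of $L_{t-1}$ yield
\begin{equation}\label{contig}
\E_\QQ\Lambda_\sigma\Lambda_{\sigma'}=(1+\sigma\sigma'\theta^2)\exp(\sigma\sigma'\zeta^2),\qquad\E_\QQ\Lambda_\sigma^{-1}=O(1).
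\end{equation}
Thus $\QQ$, $\PP_+$ and $\PP_-$ are mutually contiguous on $\F_t$. Under $\QQ$, the variable $U^t$ is tight by \eqref{field}, and every moment of $X^t$ is bounded by (a) and the Cauchy--Schwarz inequality.

We find the joint limit under $\QQ$ of $U^t$ and
\[
Z=\frac1{\ell\sqrt d}\sum_wL_{t-1,w}.
\]
Let $\mathcal H$ be generated by $\F_{t-1}$ and the degree of the root. It determines $X^0,\ldots,X^{t-1}$. Given $\mathcal H$, the subtrees at the children are independent, with laws $\PP(\cdot\mid\F_{t-2})$. On a subtree define
\[
\xi=X^{t-1}-\E(X^{t-1}\mid\F_{t-2}),\qquad\chi=(L_{t-1}-L_{t-2})/\ell.
\]
Both are centered given $\F_{t-2}$ and have bounded fourth moments. Moreover, $\E\chi^2\to1$, and
\[
\E\xi\chi=\E X^{t-1}\chi=m_{t-1}/\ell+o(1)
\]
is bounded below by a positive constant. We claim that
\begin{equation}\label{decomp}
Z=\frac1{\sqrt d}\sum_w\chi_w+o_P(1),\qquad\frac{H_tU^t}{\sqrt d}=W+\frac1{\sqrt d}\sum_w\xi_w+o_P(1),
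\end{equation}
where $W=\E_\QQ(H_tU^t/\sqrt d\mid\mathcal H)$.

The first remainder is centered with variance $\|L_{t-2}\|_2^2/\ell^2\to0$. The second is $d^{-1/2}\sum_w(x_w^{t-1}-X_w^{t-1})$ minus its conditional mean, and its terms are independent given $\mathcal H$. Take $K=1$ if $t$ is even. If $t$ is odd, restrict to the $\mathcal H$-measurable event $\max_{j<t}|X^j|\le K$, whose probability is close to one for a large constant $K$. By \eqref{sand}, the conditional variance on this event has expectation at most $\E(X^{t-1}[K]-X^{t-1}[-K])^2$. This tends to zero by (a) and (b), which proves \eqref{decomp}. It follows that $W$ is tight.

Consider the vector $d^{-1/2}\sum_w(\xi_w,\chi_w)$ given $\mathcal H$. The entries of its conditional covariance matrix are compound Poisson variables with variance $O(1/d)$, so they converge in probability to constants. The sum of the conditional fourth moments of its terms has expectation $O(1/d)$. By Lyapunov's theorem, its conditional law converges in probability to a fixed Gaussian law. Regressing the first Gaussian coordinate on the second, we obtain
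\begin{equation}\label{limit}
(U^t,Z)\Longrightarrow(\rho Z_\infty+W_\infty,\ Z_\infty).
\end{equation}
Here $\rho>0$, and $Z_\infty$ is standard normal and independent of $W_\infty$. The convergence holds jointly with the indicators of any events $E_n\in\mathcal H$, and $Z_\infty$ is independent of the pair formed by their limit and $W_\infty$.

Take $E_n=\{\min_{j<t}\sigma X^j\ge\nu\}$. By (c) at time $t-1$ and contiguity, $\QQ(E_n)$ is bounded below. By \eqref{limit}, so is $\QQ(E_n\cap\{\sigma U^t>1\})$. Contiguity transfers this bound to $\PP_\sigma$ and gives (c), with a smaller $\nu$.

For (d), write $\log\Lambda_\pm=V\pm R$, with $R$ as in \eqref{R} and
\[
V=\tfrac12\log(1-\theta^2)+\tfrac12\sum_w\log(1-r^2L_{t-1,w}^2).
\]
We have $\E_\QQ\sum_w|rL_{t-1,w}|^k=O(\zeta^kd^{1-k/2})$ for $k=3,4$. Taylor expansion therefore gives $R/\zeta=Z+o_P(1)$ and $V=-\zeta^2/2+o_P(1)$. Let $\zeta\to\zeta_0$. Jointly with \eqref{limit},
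\[
\frac{\Lambda_+-\Lambda_-}{2\zeta}\Longrightarrow\psi(Z_\infty),\qquad\psi(z)=\exp(-\zeta_0^2/2)\,\frac{\sinh(\zeta_0z)}{\zeta_0},
\]
where $\psi(z)=z$ if $\zeta_0=0$. The left side is bounded in $L^2(\QQ)$ by \eqref{contig}, so its product with $X^t$ is uniformly integrable. The functions $f_t$ converge, locally uniformly away from zero, to a nondecreasing and nonconstant function $f$. The limit of $U^t$ has a density. Therefore
\[
\frac{m_t}\zeta=\E_\QQ\Big(X^t\,\frac{\Lambda_+-\Lambda_-}{2\zeta}\Big)\longrightarrow\E\{f(\rho Z_\infty+W_\infty)\psi(Z_\infty)\}.
\]
Given $W_\infty$, the last expectation is the covariance of two functions of $Z_\infty$. One is nondecreasing and nonconstant, and the other is strictly increasing. So the limit is positive, and $m_t\asymp\zeta\asymp\theta_t$.

\medskip\noindent\emph{Step 5: proof of (e) when $\theta_t$ is bounded.}
Draw an auxiliary undirected network from the model and apply \eqref{rec} to it with the deterministic $\omega$. Let $\check x^j_v$ and $\check U^j_v$ be the negatives of the values obtained from the marks $-e^{(0)}$. Put $\Delta=x^{t-1}-\check x^{t-1}$. Apply \eqref{means} at time $t-1$ to both $(c,e^{(0)})$ and $(-c,-e^{(0)})$. With probability tending to one,
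\[
\bar\Delta=2\E X^{t-1}+O(n^{-1/11}),\qquad n^{-1}c^\top\Delta=O(n^{-1/11}).
\]
The formula for $\E A$ and \eqref{center} now give, uniformly in $v$,
\[
H_t(U_v^t-\check U_v^t)=(A\Delta)_v-2\kappa_t=\{(A-\E A)\Delta\}_v+o(H_t).
\]
On the event of Lemma \ref{good}, $\max_v\Delta_v^2=O(d)$. So the one-vertex coupling in the proof of that lemma, together with (e) at time $t-1$, shows that $n^{-1}\sum_v\Delta_v^2\to0$ in probability. The norm bound then gives $n^{-1}\sum_v(U_v^t-\check U_v^t)^2\to0$ in probability.

Using the coupling again, $U^t-\check U^t\to0$ in probability on the tree. By \eqref{limit} and contiguity, $U^t$ is tight and $\lim_{z\downarrow0}\limsup_n\PP(|U^t|\le z)=0$. Equicontinuity gives $X^t-\check X^t\to0$ in probability, and (a) gives convergence in $L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Call a network \emph{good} if it satisfies the conclusions of Lemmas \ref{margin} and \ref{good}. This has probability tending to one, and the constants involved depend only on $s$ and $\epsilon$.

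\paragraph{Part (i).}
We show that there is $C_1$ such that every fitted run on a good network has $e^{(s)}=c$ whenever $n\ge C_1$, $d\le n^{1/C_1}$ and $\theta_{2s}\ge C_1\sqrt{\log n}$. Suppose not. Then there is a sequence of models with
\[
n\to\infty,\qquad d=n^{o(1)},\qquad\theta_{2s}/\sqrt{\log n}\to\infty,
\]
and for each of them a good network and a fitted run with $e^{(s)}\ne c$. Fix these networks and runs. Their parameters \eqref{run} form a deterministic sequence $\omega_n$. We pass to subsequences as needed.

We first verify \eqref{center} for all $t\le2s$ by induction. Suppose that it holds up to time $t-1$, where $t\in\{2k-1,2k\}$. Proposition \ref{tree} and \eqref{means} then apply up to time $t-1$. For $e=x^{2k-2}$ they give $\bar e\to0$ and $rd\,|c^\top e|/n=O(H_{2k-1})$. Since $|\hat d-d|\le\|A-\E A\|$, we get
\[
n^{-1}\|Ae-\hat d\bar e\one\|_1\le2\|A-\E A\|+rd\,|c^\top e|/n=O(H_t).
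\]
By \eqref{fitted}, $n\lambda_k-d=O(H_t)$. Also $\bar x^{t-1}\to0$, by (e) and \eqref{means}. Therefore
\[
\kappa_t-d\,\E X^{t-1}=(n\lambda_k-d)\bar x^{t-1}+O(dn^{-1/11})=o(H_t),
\]
which completes the induction.

Now let $t=2s-1$ and consider the last column update at a vertex $v$. By Lemma \ref{good}(i), for all but at most two neighbors $w$ of $v$, the ball $B_{w\setminus v}$ is a tree that contains no other neighbor of $v$. For these $w$, \eqref{sand} places $x_w^t$ between the values of $X^t[-1]$ and $X^t[1]$ on $B_{w\setminus v}$. The remaining neighbors contribute $O(\sqrt d)$ to each sum below.

For $y=\pm1$ let $\xi=X^t[y]-m_tc_o$, and set $\xi=0$ on balls that are not trees. For $z>0$, each of the sets $\{\xi>z\}$ and $\{\xi<-z\}$ is a disjoint union of two members of $\mathcal C$. Integrating Lemma \ref{good}(iii) over $0<z\le C\sqrt d$, and using (a) beyond this range, gives
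\[
\sum_{w\sim v,\ w\neq v}\xi(B_{w\setminus v})=d\,\E\{(1+c_vrc_o)\xi\}+O(\sqrt d)+O(D_y\sqrt{d\log n}),
\]
where
\[
D_y=\int_0^{C\sqrt d}\frac{{\rm d}z}{1-\log\PP(|\xi|>z)}.
\]
By (b) and the definition of $m_t$, the first term on the right is $d\,\E X^t+O(\sqrt d)$. Put $D=\max(D_1,D_{-1})$. Using \eqref{center} at time $2s$ and $\sqrt d=o(H_{2s})$, we obtain, uniformly in $v$,
\begin{equation}\label{last}
\sum_{w\sim v}x_w^t-\kappa_{2s}=m_t(A^\top c)_v+o(H_{2s})+O(D\sqrt{d\log n}).
\end{equation}

By (a), the integrand of $D_y$ is at most $C/(1+z^2)$, so $D=O(1)$. If $\theta_t$ is bounded, then $H_{2s}\asymp\sqrt d\,\theta_{2s}$, which is of larger order than $\sqrt{d\log n}$. If $\theta_t\to\infty$, then $\xi\to0$ in probability by (b) and (d). Dominated convergence then gives $D\to0$, while $H_{2s}=\sqrt{dS}\gtrsim\sqrt{d\log n}$. In both cases the last term of \eqref{last} is $o(H_{2s})$.

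Finally, Lemma \ref{margin} and (d) give
\[
c_vm_t(A^\top c)_v\ge\eta\,rd\,m_t\asymp H_{2s}.
\]
So for large $n$ the quantity in \eqref{last} has the sign of $c_v$ for every $v$. That is, $e^{(s)}=c$, which is a contradiction.

\paragraph{Part (ii).}
Here $\theta\le1/2$ for large $n$. The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12\exp(-{\rm KL})$, where KL is the Kullback--Leibler divergence between the hypotheses. By Lemma \ref{info}, every $\F_{2s}$-measurable sign $X$ therefore satisfies
\[
\PP(X\ne\sigma c_o)\ge\tfrac14\exp(-C\theta^2S^{2s}),\qquad\sigma=\pm1.
\]
This applies to $X^{2s}$ for every $\omega$. On a good network, Lemma \ref{good}(ii) gives, for every run,
\[
n^{-1}\#\{v:e_v^{(s)}\ne\sigma c_v\}\ge\tfrac14n^{-CC_0^2}-2n^{-1/10}.
\]
Choose $C_0$ with $CC_0^2\le1/20$. The right side is then at least $n^{-1/10}$ for large $n$.

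Any other rule of the stated kind also defines an $\F_{2s}$-measurable sign $X$. Adding the four sets $\{c_o=\sigma,X=\sigma'\}$ to $\mathcal C$ does not affect the proof of Lemma \ref{good}, so the same bound holds for that rule. \qed

\end{document}
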